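# Near-Bayesian exploration with dyadic snapshots: optimal sample complexity for weak and unknown priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based Bayesian reinforcement learning with $S$ states, $A$ actions and horizon $H$. The PAC-BAMDP guarantee of BOKLE (Lee et al. 2018) allows $\tilde O(SAH^4/\epsilon^2)$ time steps that are not $\epsilon$-Bayes-optimal. It concerns one known Dirichlet prior, and its constant hides the inverse of the smallest transition probability. We present DYSE, a polynomial-time algorithm with only $\tilde O(\alpha SAH^2/\epsilon)$ such steps, where $\alpha\ge1$ bounds the strength of the prior. The guarantee holds in every fixed environment, with no hidden dependence on that environment. It also holds simultaneously for all priors of strength at most $\alpha$, including hierarchical and correlated ones. In particular, for priors of constant strength the bound is linear in both $S$ and $1/\epsilon$. Finally, we show that for agents that are not told the prior, the bound is optimal up to logarithmic factors for every $\alpha\ge1$.

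**Keywords** Model-based Bayesian reinforcement learning · PAC-BAMDP · Sample complexity · Imprecise Dirichlet model

## 1 Introduction

A Bayesian reinforcement learning agent keeps a posterior over environments, and the Bayes-optimal policy tells it how much exploration is worthwhile (Duff 2002). This policy is too expensive to compute in general. PAC-BAMDP algorithms (Kolter and Ng 2009; Araya-López et al. 2012; Lee et al. 2018) aim instead to be nearly Bayes-optimal on all but polynomially many time steps. Their bounds are quadratic in $1/\epsilon$ and refer to a single product of Dirichlet distributions that is given to the agent.

In this paper, we propose dyadic snapshot exploration (DYSE). It maintains a decreasing table that bounds how much poorly sampled territory can be reached from each state. Where the table is small, planning in the empirical model is nearly Bayes-optimal for a whole class of priors. Where it is large, the agent explores. We prove that it explores for $\tilde O(\alpha SAH^2/\epsilon)$ steps in any environment, and we give a matching lower bound.

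The difficult case is $\alpha\ll S$. An example is the Dirichlet prior with weight $1/S$ on each successor, for which $\alpha=1$. The environment need not resemble a draw from the prior, so the analysis must relate the empirical model to the true one. A confidence region for a whole transition distribution costs about $S$ extra observations per state-action pair, which would turn $\alpha SA$ into $(\alpha+S)SA$. We avoid this cost by splitting the table into its decrements over dyadic intervals of time. These decrements have small total mass, and an entropy argument bounds their fluctuations along the trajectory.

The closest work is BOKLE (Lee et al. 2018), whose Theorem 1 we improve, and BOLT (Araya-López et al. 2012), which has the same rate as BOKLE. Section 5 gives a detailed comparison.

## 2 Background

A Markov decision process (MDP) has a set $\mathcal S$ of $S$ states, a set of $A$ actions, and an unknown distribution $P_x$ of the next state for each pair $x=(s,a)$. We write $P_xf$ and $\mathrm{Var}_xf$ for the mean and variance of $f:\mathcal S\to\mathbb R$ under $P_x$, and $\|f\|_1=\sum_s|f(s)|$. The agent follows one trajectory without resets. Its transition counts are $n_{xs'}$, with $n_x=\sum_{s'}n_{xs'}$ and $n_x^+=\max\{n_x,1\}$. The empirical model is $\hat p_{xs'}=n_{xs'}/n_x$, with an arbitrary distribution when $n_x=0$.

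A prior $b$ is a distribution over transition models. The flat Dirichlet-multinomial (FDM) prior makes the rows $P_x$ independent and Dirichlet. We allow zero parameters, which exclude successors. Given known rewards $R_h(s,a)\in[0,1]$ and a posterior $b'$, the Bayesian evaluation of a history-dependent policy $\pi$ is

$$\mathbb V^\pi_H(s,b')=\mathbb E_{P\sim b'}\,\mathbb E^{\pi}_{P}\Big[\sum_{h=0}^{H-1}R_h(s_h,a_h)\,\Big|\,s_0=s\Big],$$

and $\mathbb V^*_H=\max_\pi\mathbb V_H^\pi$. For rewards in $[0,R_{\max}]$, replace $\epsilon$ by $\epsilon/R_{\max}$ throughout.

As in the analyses of BOLT and BOKLE, the agent holds an $H$-step policy $\mathcal A$ at every time step and executes its first action. The step is a *mistake for $b$* if the data have positive likelihood under $b$ and

$$\mathbb V_H^{\mathcal A}(s,b')<\mathbb V^*_H(s,b')-\epsilon,$$

where $s$ is the current state and $b'$ is the current posterior of $b$. The sample complexity is the number of mistakes.

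We briefly review related guarantees. BEB (Kolter and Ng 2009) has sample complexity $\tilde O(SAH^6/\epsilon^2)$, and BOLT and BOKLE reduce $H^6$ to $H^4$. Tree search (Asmuth and Littman 2011) handles general priors, but its worst-case running time is exponential in the search depth. Kawaguchi (2016) treats fixed environments under a different benchmark, with bounds at least quadratic in $1/\epsilon$.

When the benchmark is the optimal policy of the true MDP, a factor $1/\epsilon^2$ is unavoidable (Lattimore and Hutter 2012). For that benchmark, Ma and Lee (2026) report $\tilde O(SAH^3/\epsilon^2+S^2AH^2/\epsilon)$ for a Bayesian algorithm, with $H=1/(1-\gamma)$. A term like the second one would dominate our bound. Zhang et al. (2024) remove such terms when each stage has its own transition model. With a shared model, as here, the horizon-free regret bound of Zhou et al. (2026) retains a polynomial burn-in term.

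Several of our ingredients come from earlier work:

- Explicit switching between exploration and exploitation is due to Kearns and Singh (2002). Reward-free exploration with $1/n$ bonuses is due to Ménard et al. (2021).
- Decreasing tables checked on fresh samples appear in Strehl et al. (2006).
- Estimating differences of value functions is the variance reduction of Sidford et al. (2018) and Zhang et al. (2020). The binary decomposition of time is familiar from Dwork et al. (2010).
- Cassel et al. (2024) obtain optimism in bandits from a minimum of batch means.
- Lemma 3 is an entropy analogue of the total variance argument used by Lattimore and Hutter (2012).

## 3 Dyadic snapshot exploration

Fix $\alpha\ge1$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $C$, set

$$L=\Big\lceil C\log\frac{2\alpha SAH^2}{\epsilon\delta}\Big\rceil,\quad T=2^L,\quad K=60L,\quad \beta=18(\alpha+L),\quad \kappa=1+\frac1H,\quad\theta=\frac{\epsilon}{18H}.$$

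In particular, $L\ge12$ and $T\ge5SAH/(\theta\delta)$.

DYSE keeps a table $Q$, initially equal to one, and sets $W(s)=\max_aQ(s,a)$. The table changes only at exploration steps, which we call *probes*. From now on, $t=0,1,\dots$ numbers the probes. At probe $t$, the tables before the update are $Q_t$ and $W_t$, the pair executed is $x_t=(s_t,a_t)$, and the observed successor is $y_t$.

For $0\le j\le L$, let $t_j=2^j\lfloor t/2^j\rfloor$. Thus $t_0=t$ and $t_L=0$. The tables $W_{t_j}$ are the *snapshots* at probe $t$. Since $W_0\equiv1$, for every $0\le k\le L$,

$$1-W_t=(W_0-W_{t_k})+\sum_{j<k}(W_{t_{j+1}}-W_{t_j}).\tag{1}$$

Each term is nonnegative, and we estimate it from samples drawn after it became known. For $\sigma\le\tau\le t$, suppose that $m$ of the probes $\tau,\dots,t-1$ executed $x_t$, and let $r=\lfloor m/K\rfloor$. Split the first $Kr$ of their successors into $K$ consecutive batches of size $r$. Define

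$$\mathrm{low}_t(\sigma,\tau)=\min_{\text{batches}}\ \frac1{r+1}\sum_{y\in\text{batch}}(W_\sigma-W_\tau)(y),$$

$$U_t=1-\max_{0\le k\le L}\Big[\mathrm{low}_t(0,t_k)+\sum_{j<k}\mathrm{low}_t(t_{j+1},t_j)\Big].$$

The quantity $U_t$ is an upper confidence bound on $P_{x_t}W_t$. The backup combines it with the empirical model, which is built from all earlier time steps:

$$B_t=\max\{U_t,\ \hat p_{x_t}W_t+\beta/n^+_{x_t}\}.\tag{2}$$

**Algorithm 1** DYSE

Start with $Q\equiv1$, $t=0$ and no open run. At each time step, in state $s$:

1. If $W(s)>2\theta$, open a run unless one is already open. If $W(s)\le\theta$, close any open run.
2. If a run is open and $t<T$, make a probe. Choose $a\in\arg\max_aQ(s,a)$, set $Q(s,a)\leftarrow\min\{Q(s,a),B_t/\kappa\}$, and increment $t$. Let $\mathcal A$ be any policy that starts with $a$.
3. Otherwise, let $\mathcal A$ be an optimal $H$-step policy of the empirical model.
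4. Execute the first action of $\mathcal A$ and update the counts.

Each step takes polynomial time (Appendix A).

## 4 PAC-BAMDP analysis

We first define the priors that the main theorem covers.

**Definition 1** A prior has *strength at most $\alpha$* if, for every table of counts with positive likelihood, the posterior mean of each $P_{xs'}$ is at least $n_{xs'}/(n_x+\alpha)$.

This threshold is the lower predictive probability of the imprecise Dirichlet model (Walley 1996). The definition requires neither conjugacy nor independence between rows.

**Proposition 1**

(a) *An FDM prior whose parameters sum to at most $\alpha$ in each row has strength at most $\alpha$.*

(b) *Every mixture of priors of strength at most $\alpha$ has strength at most $\alpha$.*

(c) *Suppose a prior has density proportional to $e^{g(P)}$ with respect to a prior as in (a), where $g$ is $\lambda$-Lipschitz in each row for the total variation distance. Then it has strength at most $\alpha+\lambda$.*

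The proof is in Appendix C.1. We now state the main theorem.

**Theorem 1** *Run DYSE in any MDP. With probability at least $1-\delta$, all but*

$$O\Big(\frac{\alpha SAH^2}{\epsilon}\,\log^{c}\frac{2\alpha SAH^2}{\epsilon\delta}\Big)$$

*time steps satisfy*

$$\mathbb V_H^{\mathcal A}(s,b')\ge\mathbb V_H^*(s,b')-\epsilon$$

*simultaneously for the current posteriors $b'$ of all priors of strength at most $\alpha$ under which the data have positive likelihood. The exponent $c$ and the implied constant are absolute.*

The proof does not use which actions are taken outside runs. The agent may therefore execute all $H$ steps of each policy from line 3 before consulting $W$ again. Every policy so executed is then $\epsilon$-Bayes-optimal, and the bound counts all remaining time steps.

The proof has two parts: only probes can be mistakes, and there are few probes. The lemmas are proved in Appendix C. The first one is a deterministic condition on the counts.

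**Lemma 1** (Certificate) *Let $u:\mathcal S\to[0,1]$. Suppose that every pair $x=(s,a)$ with $u(s)<1$ has $n_x\ge1$ and*

$$\hat p_xu+\frac{6\alpha+2L+24}{n_x}\le\kappa u(s).\tag{3}$$

*Let $\hat\pi$ be optimal in the empirical model, and let $b'$ be the posterior of any prior of strength at most $\alpha$. Then, for every state $s$,*

$$\mathbb V_H^*(s,b')-\mathbb V_H^{\hat\pi}(s,b')\le2H\big(e\,u(s)+\theta\big).$$

Fix a number $\eta\in(0,1]$, which is used only in the analysis. We write $X\lesssim Y$ if $X\le c'L^{c'}Y$ for an absolute constant $c'$ that depends on neither $\eta$ nor $C$. Lemmas 2–5 hold together on an event of probability at least $1-4/T$, namely the intersection of the events $E_1,\dots,E_4$ defined in Appendix C.

**Lemma 2** (Soundness) *We have $U_t\ge P_{x_t}W_t$ at every probe, and*

$$P_{sa}W_t\le\kappa W_t(s)\quad\text{for all }t,s,a.\tag{4}$$

*Moreover, at every time step the function $u=\log_2(1+W)$ satisfies the hypothesis of Lemma 1.*

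Let $N\le T$ be the total number of probes. Sums over $t$ run over $0\le t<N$, and we set $W_\tau=W_N$ for $N\le\tau\le T$. Let $w_t=W_t(s_t)$, so that $w_t>\theta$. We measure the amount of exploration by

$$\mathcal R=\frac1H\sum_tw_t+\sum_{t\text{ first in its run}}w_t.$$

Estimation errors will be measured by $\mathcal H_x(f)=\mathrm{Var}_x\sqrt f$. Let $\mathcal M=\{1,\frac12,\dots,2^{-L}\}$. A pair of functions $(F,G)$ is *admissible at probe $t$* if, for some $c\in\mathcal M$ and $0\le k\le L$,

$$F=\min\{W_{t_k},c\},\qquad G=0\ \text{ or }\ G=\min\{W_{t_j},c\}\text{ with }j<k,\qquad P_{x_t}F\le16w_t.$$

Let $\mathcal D_t$ be the largest value of $\mathcal H_{x_t}(F-G)$ over admissible pairs. By (4), the pair $(W_t,0)$ is admissible.

The next lemma bounds these fluctuations by the amount of exploration.

**Lemma 3** (Total Dispersion) $\ \sum_t\mathcal D_t\lesssim\mathcal R+S$.

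The last two lemmas bound the errors of the two estimates in (2).

**Lemma 4** (Fresh Error) $\ \sum_t(U_t-P_{x_t}W_t)\lesssim\eta\sum_t\mathcal D_t+SA/\eta$.

**Lemma 5** (Empirical Error) *With the counts taken just before probe $t$,*

$$\sum_t\Big(|(\hat p_{x_t}-P_{x_t})W_t|+\frac{\beta}{n^+_{x_t}}\Big)\lesssim\eta\sum_t\mathcal D_t+\frac{\alpha SA}{\eta}.$$

We now prove the theorem from the five lemmas.

**Proof of Theorem 1** By (V2) in Appendix B, with probability at least $1-1/T$,

$$\sum_t\big(P_{x_t}W_t-W_t(y_t)\big)\le\eta\sum_t\mathrm{Var}_{x_t}W_t+\frac L\eta\le4\eta\sum_t\mathcal D_t+\frac L\eta,\tag{5}$$

where the second inequality uses (7). Assume (5) and Lemmas 2–5. The total failure probability is at most $5/T\le\delta$.

Let $d_t=Q_t(x_t)-Q_{t+1}(x_t)$, so that $\sum_td_t\le SA$. Since $w_t=Q_t(x_t)$, the update gives $\kappa w_t\le B_t+2d_t$. Lemmas 4 and 5 and inequality (5), followed by Lemma 3, yield

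$$\sum_t\big(\kappa w_t-W_t(y_t)\big)\lesssim\eta\sum_t\mathcal D_t+\frac{\alpha SA}\eta\lesssim\eta\mathcal R+\frac{\alpha SA}{\eta}.\tag{6}$$

We bound the left side from below. Replacing each $W_t(y_t)$ by $W_{t+1}(y_t)$ changes the sum by at most $S$. Within a run, $y_t=s_{t+1}$, so the terms $w_t-W_{t+1}(y_t)$ telescope. Every run starts above $2\theta$, and every run except possibly the last ends at a value at most $\theta$. Hence the left side of (6) is at least $\mathcal R/2-S-1$.

It follows that $\mathcal R\le c'L^{c'}(\eta\mathcal R+\alpha SA/\eta)$ for an absolute constant $c'\geq1$. Taking $\eta=1/(2c'L^{c'})$ gives $\mathcal R\lesssim\alpha SA$. Since $\mathcal R\ge N\theta/H$,

$$N\lesssim\alpha SAH^2/\epsilon.$$

For $C$ large enough, this bound is less than $2^L$, so the cap $T$ is never reached.

Consequently, $W(s)\le2\theta$ whenever line 3 is used. By Lemmas 1 and 2, the policy computed there loses at most $2H(2e/\log2+1)\theta\le18H\theta=\epsilon$, for all the priors at once. ∎

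## 5 Relating to BOKLE and BOLT

The table compares the stated guarantees, without logarithmic factors.

| Algorithm | Sample complexity | Priors |
|---|---|---|
| BEB | $SAH^6/\epsilon^2$ | one known FDM |
| BOLT | $SAH^2/(\epsilon^2(1-\gamma)^2)$ | one known FDM |
| BOKLE | $SAH^4/\epsilon^2$ | one known FDM |
| DYSE | $\alpha SAH^2/\epsilon$ | all priors of strength at most $\alpha$ |

Theorem 1 improves the stated bound of BOKLE by the factor $H^2/(\alpha\epsilon)$. In addition, the threshold for known pairs in Lee et al. (2018) is proportional to $1/p^{\min}$, where $p^{\min}$ is the smallest nonzero transition probability. This hidden factor is at least $S$ as soon as one pair can lead to every state. Theorem 1 has no such factor.

To compare with BOLT, take $R_h=\gamma^hR$ and truncate at $H=\tilde O(1/(1-\gamma))$. This gives $\tilde O(\alpha SA/(\epsilon(1-\gamma)^2))$.

The certificate (3) does not involve rewards. At every step that is not a probe, empirical planning is therefore nearly Bayes-optimal for all reward functions at once. The analogous requirement for the true MDP needs a number of samples quadratic in $S$ (Jin et al. 2020).

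The comparison has two limits. First, for very strong priors, with $\alpha>H^2/\epsilon$, our bound exceeds the expression stated for BOKLE. Second, like the earlier analyses, ours evaluates the policy held at a time step, and does not evaluate the continuation that includes later probes.

## 6 Lower bound

An agent that knows the prior and has unlimited computation makes no mistakes. For an agent that is not told the prior, each polynomial factor in Theorem 1 is necessary, whatever its running time.

**Theorem 2** *Let $S,A\ge4$, $H\ge4\log_2S$, $\alpha\ge1$ and $0<\epsilon\le H/400$. There are an MDP and two FDM priors of strength at most $\alpha$ such that every agent, on every trajectory, makes at least $\alpha SAH^2/(16000\,\epsilon)$ mistakes for one of the two priors.*

**Proof** Let $2^d\ge S/4$ be the largest power of two not exceeding $S-2$. The ordinary states are the binary strings of length $d$. They have reward $1/2$, and the agent starts in one of them. Two further states, *good* and *bad*, are absorbing with rewards $1$ and $0$. Any remaining states are absorbing and unused.

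Two actions shift the string and append a bit, so every ordinary state can be reached in $d\le H/4$ steps. The other actions are self-loops. Divide them into two groups, each with at least $\lfloor(A-2)/2\rfloor\ge A/5$ actions.

Both priors are certain about the shifts and the absorbing states. For each self-loop, they put weight $\alpha/2$ on staying and $\alpha/2$ on an exit. Under $b^+$, the first group exits to *good* and the second to *bad*. Under $b^-$, the exits are exchanged.

The two predictive laws agree until an exit occurs, and afterwards the two rewards sum to one. The two Bayesian values of any policy therefore sum to $H$, so one of them is at most $H/2$.

Let $m=\alpha H^2/(400\epsilon)\ge\alpha H$. After at most $SAm/20$ steps, each group still contains a state-action pair with count at most $m$. Under either prior, consider the policy that moves to such a pair with exit *good* and repeats it. Each attempt exits with predictive probability at least $(\alpha/2)/(m+H+\alpha)\ge\alpha/(6m)$. An exit thus occurs within $\lceil H/4\rceil$ attempts with probability at least $\alpha H/(48m)$, and at least $H/4$ steps then remain. Under both priors,

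$$\mathbb V_H^*\ge\frac H2+\frac H8\cdot\frac{\alpha H}{48m}>\frac H2+\epsilon.$$

So at least $SAm/20$ steps are mistakes for $b^+$ or $b^-$, and one prior accounts for at least half of them. ∎

## 7 Conclusion

We presented DYSE and proved that its PAC-BAMDP sample complexity is $\tilde O(\alpha SAH^2/\epsilon)$ in every environment, simultaneously for all priors of strength at most $\alpha$. With the lower bound, this determines the cost of near-Bayesian behavior under an unknown prior, up to logarithmic factors, for every $\alpha\ge1$.

The result is theoretical, and we have not optimized the constants or the power of the logarithm. Reducing them and extending the certificate to continuous state spaces are natural next steps.

## Appendix A: Polynomial time implementation

Each snapshot at probe $t+1$ is either a snapshot at probe $t$ or $W_{t+1}$. It therefore suffices to store $L+1$ snapshots, the table $Q$, the counts, and the successors observed at probes. Probe $t$ takes $O(L(t+S)+A)$ arithmetic operations. Line 3 takes $O(HS^2A)$ operations by dynamic programming. No posterior is ever computed.

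## Appendix B: Auxiliary inequalities

Ville's inequality says that a nonnegative supermartingale started at one ever exceeds $e^z$ with probability at most $e^{-z}$. Suppose that $x_i$ and $f_i\ge0$ are determined before $y_i\sim P_{x_i}$ is drawn. Then each of the following holds for all partial sums, with probability at least $1-e^{-z}$.

**(V1)** $\sum_i\log(1+f_i(y_i))\le\sum_i\log(1+P_{x_i}f_i)+z$.

**(V2)** If $f_i\le1$, then for either fixed sign, $\pm\sum_i(f_i(y_i)-P_{x_i}f_i)\le\eta\sum_i\mathrm{Var}_{x_i}f_i+z/\eta$.

For (V1), use the martingale $\prod_i(1+f_i(y_i))/(1+P_{x_i}f_i)$. For (V2), use $e^v\le1+v+v^2$ for $v\le1$.

Next, let $X_1,\dots,X_r$ be i.i.d. and nonnegative, with mean $\mu>0$ and variance $v$. Feige (2006, Theorem 1) gives

$$\Pr\Big[\sum_iX_i<(r+1)\mu\Big]\ge\frac1{13}.$$

The one-sided Bernstein inequality, applied to $\mu-X_i\le\mu$, gives $\sum_iX_i\ge r\mu-\sqrt{2rvz}-z\mu$ with probability at least $1-e^{-z}$.

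Finally, for $f:\mathcal S\to[0,1]$,

$$\mathcal H_x(f)\le P_xf,\qquad\mathrm{Var}_xf\le4\mathcal H_x(f),\tag{7}$$

$$P_x[f\mathbf 1\{f\ge\mu\}]\le4\mathcal H_x(f)\quad\text{if }\mu\ge4P_xf.\tag{8}$$

The second inequality in (7) holds because squaring is 2-Lipschitz on $[0,1]$. For (8), note that $P_x\sqrt f\le\sqrt f/2$ wherever $f\ge\mu$.

## Appendix C: Proofs of PAC-BAMDP analysis

Throughout, $\zeta=1/T$. A *dyadic interval* is an interval $[i2^j,(i+1)2^j]\subseteq[0,T]$ with integers $i,j\ge0$.

### Appendix C.1: Proof of Proposition 1

Part (a) follows from the formula for the Dirichlet mean. For (b), the posterior of a mixture is a mixture of the posteriors of its components with positive likelihood.

For (c), let $\mathbb E$ refer to the FDM posterior. Let row $x$ have parameters $\mathbf a$ with sum $m\le n_x+\alpha$. Then

$$\mathbb E[P_{xs'}e^g]=\frac{a_{s'}}m\,\mathbb E'[e^g],$$

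where $\mathbb E'$ gives row $x$ the parameters $\mathbf a+\mathbf e_{s'}$. Such a row has the law of $(1-Z)P_x+Z\mathbf e_{s'}$, with an independent $Z\sim\mathrm{Beta}(1,m)$. This moves the row by at most $Z$ in total variation, so

$$\frac{\mathbb E'[e^g]}{\mathbb E[e^g]}\ge\mathbb E e^{-\lambda Z}\ge\mathbb E(1-Z)^\lambda=\frac m{m+\lambda}.$$

The posterior mean is therefore at least $a_{s'}/(m+\lambda)\ge n_{xs'}/(n_x+\alpha+\lambda)$. ∎

### Appendix C.2: Proof of Lemma 1

In this proof, $s_h$ and $x_h$ describe an $H$-step trajectory from $s$ under the Bayesian predictive law. The symbols $n_x$ and $\hat p_x$ keep their values from the start of this trajectory.

*Step 1: movement of a predictive mean.* Fix a pair $x$ with $n=n_x\ge\alpha$ and a function $f$ with $\max f-\min f\le1$. Let $\mu_j$ and $v_j$ be the empirical mean and variance of $f$ over all $n+j$ observations of $x$, after $j$ further executions.

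By Definition 1, the predictive distribution at the $j$-th further execution is a mixture of the current empirical distribution and some other distribution, the latter with weight $\omega_j=\alpha/(n+j-1+\alpha)$. Let $\xi_j$ be the observed value of $f$ minus $\mu_{j-1}$. Its conditional mean is at most $\omega_j$, and its conditional second moment is at most $v_{j-1}+\omega_j$. With $\lambda_j=n/(n+j)$, we get

$$\mathbb E[e^{\lambda_j\xi_j}\mid\text{past}]\le\exp(2\lambda_j\omega_j+\lambda_jv_{j-1}),\qquad\lambda_j\xi_j=n(\mu_j-\mu_{j-1}).$$

The sum of squared deviations $(n+j)v_j$ is nondecreasing in $j$, and $\sum_{j\le m}\lambda_j/(n+j-1)=m/(n+m)$. Hence $\sum_{j\le m}\lambda_j\omega_j\le\alpha$ and $\sum_{j\le m}\lambda_jv_{j-1}\le mv_m$. By Ville's inequality, except with probability $e^{-L}$,

$$n(\mu_m-\mu_0)\le mv_m+2\alpha+L\quad\text{for all }m.\tag{9}$$

After $m$ further executions, the predictive variance $\sigma^2$ of $f$ is at least $v_m/2$, because $\omega_{m+1}\le1/2$. Under (9), the predictive mean of $f$ is thus at most

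$$\hat p_xf+\frac{2m}n\sigma^2+\frac{3\alpha+L}n.\tag{10}$$

*Step 2: a supermartingale.* Divide all rewards by $H$. Let $G_h$ be the reward collected before step $h$, and let $\hat V_h$ be the optimal empirical value from step $h$ on. We treat two cases together:

- the policy is arbitrary and $X_h=G_h+\hat V_h(s_h)$;
- the policy is $\hat\pi$, greedy for $\hat V$ at every state and step, and $X_h=1-G_h-\hat V_h(s_h)$.

In both cases, $X_h\in[0,1]$ and $X_h$ has nonpositive drift under $\hat p$.

Let $u_h=\min\{1,\kappa^{H-h}u\}$. If $h<H$ and $u_h(s)<1$, then (3) gives, for every $x=(s,a)$,

$$\hat p_xu_{h+1}+(6\alpha+2L+24)/n_x\le u_h(s).\tag{11}$$

In particular, $n_x\ge\alpha$. Define

$$Y_h=\frac{X_h+u_h(s_h)}2\in[0,1],\qquad\Lambda_h=\sum_{i<h}\frac2{n_{x_i}},\qquad\Phi_h=Y_h+\Lambda_h(3-Y_h^2).$$

Apply Step 1 to every pair with $n_x\ge\alpha$ and to the $H$ functions $(\pm\hat V_{h+1}+u_{h+1})/2$, with the sign of the case at hand. The probability that some instance of (9) fails is at most $SAHe^{-L}\le\theta$. Stop at the first $h$ such that $h=H$, or $u_h(s_h)=1$, or $\Lambda_h>1/4$, or an instance of (9) has failed.

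Before stopping, condition on the history and the action. Let $\bar Y$ and $\sigma^2$ be the mean and variance of $Y_{h+1}$. By (10) and (11),

$$\bar Y\le Y_h+\Lambda_h\sigma^2-12/n_{x_h}.$$

The function $\varphi(y)=y+\Lambda_h(3-y^2)$ is concave, with derivative in $[1/2,1]$ on $[0,1]$. Therefore

$$\mathbb E\varphi(Y_{h+1})=\varphi(\bar Y)-\Lambda_h\sigma^2\le\varphi(Y_h)-6/n_{x_h}.$$

Replacing $\Lambda_h$ by $\Lambda_{h+1}$ adds at most $6/n_{x_h}$. So the stopped process $\Phi$ is a nonnegative supermartingale.

Unless (9) fails, the stopped value is at least $X_H/2$. Indeed, it is at least $Y_H$ if we stop at $H$, and at least $1/2$ under the other two stopping conditions. Hence

$$\mathbb EX_H\le2\Phi_0+\theta\le X_0+e\,u(s)+\theta.$$

The first case gives $\mathbb V^*_H/H\le\hat V_0(s)+e\,u(s)+\theta$. The second gives $\mathbb V_H^{\hat\pi}/H\ge\hat V_0(s)-e\,u(s)-\theta$. ∎

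### Appendix C.3: Proof of Lemma 2

Fix $x$, indices $\sigma\le\tau<T$, and a batch size $r<T$. The function $f=W_\sigma-W_\tau$ is known before $y_\tau$ is drawn. Given the past, the successors at probes of $x$ from $\tau$ on are i.i.d. with law $P_x$. If there are only finitely many, extend them by independent draws.

By Feige's inequality, all $K$ normalized batch sums exceed $P_xf$ with probability at most $(12/13)^K\le T^{-6}$. The cases $r=0$ and $P_xf=0$ are trivial. Also apply Bernstein's inequality with $z=7L$ to each batch. There are at most $T^4$ choices of $(x,\sigma,\tau,r)$, and $r+1\ge(m+1)/K$. So on an event $E_1$ of probability at least $1-1/T$, every estimate satisfies

$$0\le P_{x_t}f-\mathrm{low}_t(\sigma,\tau)\lesssim\sqrt{\frac{\mathrm{Var}_{x_t}f}{m+1}}+\frac{P_{x_t}f}{m+1},\tag{12}$$

where $m$ is the number of probes of $x_t$ among $\tau,\dots,t-1$.

By (1), $U_t\ge P_{x_t}W_t$. Whenever $Q(x)$ is lowered, we thus have $\kappa Q(x)\ge P_xW$. This inequality holds initially and persists as $W$ decreases, which proves (4).

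Let $\psi(w)=\log(1+w)$. For each probe $t$, apply (V1) with $z=2L$ to the fixed function $W_t$ and to all executions of $x_t$ from that probe on, whether or not they are probes. These bounds hold together on an event $E_2$ of probability at least $1-1/T$.

Suppose that $W(s)<1$ at the current time, and let $x=(s,a)$. Let $t$ be the last probe that lowered $Q(x)$, and put $q=B_t=\kappa Q(x)<2$. By (2), $x$ had been observed before that probe, and those observations satisfy $\sum_y(W_t(y)-q)\le-\beta$. By concavity, they satisfy

$$\sum_y\big(\psi(W_t(y))-\psi(q)\big)\le-\frac{\beta}{1+q}\le-\frac\beta3.$$

Since $P_xW_t\le q$, the later observations add at most $2L$ to this sum on $E_2$. Now $W\le W_t$ and $\psi(q)\le\kappa\psi(W(s))$. For the current counts, we obtain

$$\hat p_x\psi(W)+\frac{\beta/3-2L}{n_x}\le\kappa\psi(W(s)).$$

Finally, $\beta/3-2L=6\alpha+4L\ge6\alpha+2L+24$. Dividing by $\log2<1$ gives (3). ∎

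### Appendix C.4: Proof of Lemma 3

Fix one of the at most $(L+1)^3$ choices of $c$, $k$ and the form of $G$ in the definition of admissibility. It gives functions $F_t\ge G_t\ge0$ at every probe, admissible or not. Both are known before $y_t$ is drawn and are nonincreasing in $t$. Both satisfy (4) in place of $W_t$.

For $0\le b\le a\le2$, define

$$\phi(a,b)=L(a+b)+\chi(a-b),\qquad\chi(z)=\zeta\log\zeta-(z+\zeta)\log(z+\zeta).$$

The function $\chi$ is concave and $L$-Lipschitz on $[0,2]$, with $\chi(0)=0$. Hence $\phi$ is concave and nondecreasing in the coordinatewise order. It also satisfies $0\le\phi(a,b)\le2La$, and $\phi(\kappa a,\kappa b)\le\kappa\phi(a,b)$ for $a\le1$. Writing $P=P_{x_t}$, we get

$$\phi(PF_t,PG_t)\le\kappa\,\phi(F_t(s_t),G_t(s_t)).\tag{13}$$

Let $f=F_t-G_t+\zeta$. The inequality $z\log z-z+1\ge(\sqrt z-1)^2$ gives

$$\phi(PF_t,PG_t)-P\phi(F_t,G_t)=P\Big[f\log\frac f{Pf}\Big]\ge\mathcal H_{x_t}(f)\ge\tfrac12\mathcal H_{x_t}(F_t-G_t)-\zeta.\tag{14}$$

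The last step uses $|\sqrt f-\sqrt{F_t-G_t}|\le\sqrt\zeta$.

Define

$$h_t=\min\{\phi(F_t,G_t),\,32LW_t\},\qquad g_t=\kappa h_t(s_t)-Ph_t.$$

By (4), (13) and concavity, $g_t\ge0$. If the pair is admissible, then $\phi(PF_t,PG_t)\le32Lw_t$. Together with (13), this gives $\phi(PF_t,PG_t)\le\kappa h_t(s_t)$. By (14), every admissible pair therefore satisfies

$$\mathcal H_{x_t}(F_t-G_t)\le2g_t+2\zeta.\tag{15}$$

Let $E_3$ be the event that (V1), with $z=2L$, holds for the sequence $h_t$ for every one of the choices fixed at the start. Its probability is at least $1-1/T$. Since $g_t\ge0$ and $h_t\le2L$, on $E_3$ we have

$$\frac{\sum_tg_t}{1+4L}\le\sum_t\big[\psi(\kappa h_t(s_t))-\psi(P_{x_t}h_t)\big]\le2L+\sum_t\big[\kappa\psi(h_t(s_t))-\psi(h_t(y_t))\big].$$

Telescope within each run and use $0\le\psi(h_t)\le32LW_t$. The last sum is at most

$$32L\,\mathcal R+\sum_{t<N-1}\|h_{t+1}-h_t\|_1.$$

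At each state, $h_t$ is an $O(L)$-Lipschitz function of $F_t$, $G_t$ and $W_t$, which are monotone sequences in $[0,1]$. The sum of norms is thus $O(LS)$. Hence $\sum_tg_t\lesssim\mathcal R+S$. Summing (15) over probes and choices proves the lemma. ∎

### Appendix C.5: Proof of Lemma 4

The argument is deterministic given (4) and (12). Fix a pair $x$, drop it from the subscripts, and consider only probes with $x_t=x$. Let $v(\tau)=PW_\tau$. For $I=[\sigma,\tau]$, let $\Delta_I=W_\sigma-W_\tau$.

Call $I$ *steep* if $(v(\tau),v(\sigma)]$ contains an element of $\mathcal M$. At most $(L+1)^2$ dyadic intervals are steep. If $[\sigma,t]$ is not steep, then

$$v(\sigma)\le\max\{2v(t),\zeta\}\le4w_t.\tag{16}$$

For probe $t$, let $k$ be the smallest index such that $[t_{k+1},t_k]$ is steep, with $k=L$ if there is none. Then $[t_k,t]$ is not steep. We bound $U_t-PW_t$ using this $k$ in the definition of $U_t$.

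*Step 1: the first term of (1).* By (16), the pair $(W_{t_k},0)$ is admissible. By (12) and (7), the error of $\mathrm{low}_t(0,t_k)$ is

$$\lesssim\eta\mathcal D_t+\frac1{\eta(m+1)}.$$

The index $t_k$ is zero or the right endpoint of a steep dyadic interval. For each such value, distinct probes have distinct $m$. The terms $1/(m+1)$ therefore sum to $\lesssim1$.

*Step 2: variances of the other terms.* Call $I=[t_{j+1},t_j]$ a *tail interval* of $t$ if $j<k$ and $t_{j+1}<t_j$. It is dyadic and not steep. By (16), $\mathcal H(\Delta_I)\le\mathcal D_t$. We construct numbers $\rho_I\ge P\Delta_I$, indexed by dyadic intervals, such that

$$\sum_I\rho_I\lesssim1,\qquad\mathrm{Var}\,\Delta_I\lesssim\rho_I(\mathcal D_t+\zeta)\quad\text{for every tail interval $I$ of }t.\tag{17}$$

For $\mu\in\mathcal M$, let $a_{I,\mu}=P[\Delta_I\mathbf 1\{\Delta_I\ge\mu\}]$. The variance of $\Delta_I$ is at most the mean of $(\Delta_I-(P\sqrt{\Delta_I})^2)^2$. We bound this integrand in two cases.

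- Where $\Delta_I<8P\Delta_I$, it is at most $15(P\Delta_I)(\sqrt{\Delta_I}-P\sqrt{\Delta_I})^2$.
- Elsewhere it is at most $\Delta_I^2$. If $\Delta_I<\zeta$, this is at most $\zeta\Delta_I$. Otherwise it is at most $2\mu\Delta_I$, where $\mu$ is the largest element of $\mathcal M$ not exceeding $\Delta_I$. This $\mu$ is at least $4P\Delta_I$.

Thus

$$\mathrm{Var}\,\Delta_I\le(P\Delta_I)\big(15\mathcal H(\Delta_I)+\zeta\big)+2\sum_{\mu\ge4P\Delta_I}\mu\,a_{I,\mu}.\tag{18}$$

Call a dyadic interval $J$ *$\mu$-flat* if it is not steep and $P\Delta_J\le\mu/4$. Dyadic subintervals of a $\mu$-flat interval are $\mu$-flat. At most $(L+1)^2+4(L+1)/\mu$ dyadic intervals are not $\mu$-flat. Every maximal $\mu$-flat interval is $[0,T]$ or a half of one of these, so there are $\lesssim1/\mu$ maximal ones.

For a $\mu$-flat $I$, let $J$ be the maximal $\mu$-flat interval containing it. Let $\bar a_{I,\mu}$ be the sum of $a_{I',\mu}$ over the dyadic $I'\subseteq J$ of the same length as $I$, from the left end of $J$ up to and including $I$. Set

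$$\rho_I=P\Delta_I+\sum_{\mu:\ I\text{ is }\mu\text{-flat}}\frac{\mu\,a_{I,\mu}}{\bar a_{I,\mu}+\zeta}.$$

For fixed $\mu$, $J$ and length, the ratios $a_{I,\mu}/(\bar a_{I,\mu}+\zeta)$ sum to at most $\log(1+1/\zeta)\le L$. Also, $\sum_IP\Delta_I\le L+1$. This proves the first part of (17).

Now let $I=[t_{j+1},t_j]$ be a tail interval of $t$, and let $\mu\ge4P\Delta_I$. Then $I$ is $\mu$-flat. Let $\sigma$ be the left endpoint of the corresponding $J$. If $J=I$, then $\sigma=t_{j+1}$. Otherwise $J=[t_i,t_i+2^i]$ for some $i>j$, so $\sigma=t_i$ and $[\sigma,t]\subseteq J$. In both cases, (16) shows that $(W_\sigma,W_{t_j})$ is admissible.

The function $D=W_\sigma-W_{t_j}$ is the sum of the $\Delta_{I'}$ that appear in $\bar a_{I,\mu}$, and $PD\le\mu/4$. By (8),

$$\bar a_{I,\mu}\le P[D\mathbf 1\{D\ge\mu\}]\le4\mathcal H(D)\le4\mathcal D_t.$$

Together with (18), this proves the second part of (17).

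*Step 3: summation.* By (12) and (17), the error for a tail interval $I$ of $t$ is

$$\lesssim\eta(\mathcal D_t+\zeta)+\frac{\rho_I}{\eta(m+1)}.$$

Each probe has at most $L$ tail intervals. For fixed $I$, distinct probes have distinct $m$. With Step 1, the total error for the pair $x$ is therefore $\lesssim\eta\sum_{t:x_t=x}\mathcal D_t+1/\eta$. Summing over $x$ proves the lemma. ∎

### Appendix C.6: Proof of Lemma 5

The table $W_t$ depends on the samples in $\hat p_x$, so we need a bound that is uniform over functions. The cost of uniformity will be shared among all pairs.

*Step 1: a uniform inequality.* Realize the environment by independent i.i.d. sequences $y_{x,1},y_{x,2},\dots$ with laws $P_x$, where the $i$-th execution of $x$ returns $y_{x,i}$. Let $\hat p_{x,n}$ be the empirical distribution of the first $n$ entries.

We show that the following holds on an event $E_4$ of probability at least $1-1/T$. For every $f:\mathcal S\to[0,1]$, there are numbers $z_x(f)\ge0$ with $\sum_xz_x(f)\lesssim\|f\|_1$ such that

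$$|(\hat p_{x,n}-P_x)f|\lesssim\eta\mathcal H_x(f)+\zeta+\frac{1+z_x(f)}{\eta n}\quad\text{for all $x$ and }n\ge1.\tag{19}$$

For a fixed $g:\mathcal S\to[0,1]$, let

$$Z_x(g)=\sup_{n\ge1}\Big(\eta n|(\hat p_{x,n}-P_x)g|-\eta^2n\,\mathrm{Var}_xg-L\Big)_+.$$

By (V2), $\Pr[Z_x(g)>z]\le2e^{-L-z}$ for $z\ge0$, so $\mathbb Ee^{Z_x(g)/2}\le1+2e^{-L}$. These variables are independent across pairs. Hence $\mathbb E\exp(\frac12\sum_xZ_x(g))\le e$.

Consider the functions whose values are multiples of $\zeta/2$ in $[0,1/2]$. At most $(ST)^k\le e^{2kL}$ of them have exactly $k$ nonzero entries. By Markov's inequality and a union bound, all of them satisfy

$$\sum_xZ_x(g)\le8L\,|\mathrm{supp}\,g|,$$

except with probability $\sum_{k\ge1}e^{2kL}e^{1-4kL}\le1/T$. This defines $E_4$.

Given $f$, round it down to a multiple of $\zeta$ to obtain $f'$. Then $\mathcal H_x(f')\le2\mathcal H_x(f)+2\zeta$. For $\mu\in\mathcal M$, let

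$$g_\mu=\big(\min\{f',\mu\}-\min\{f',\mu/2\}\big)/\mu.$$

Each $g_\mu$ belongs to the class above and has at most $2\|f\|_1/\mu$ nonzero entries. Moreover, $|f-\sum_\mu\mu g_\mu|\le2\zeta$. Since $\mu g_\mu$ is a $2\sqrt\mu$-Lipschitz function of $\sqrt{f'}$, we have $\mu\,\mathrm{Var}_xg_\mu\le4\mathcal H_x(f')$. By the definition of $Z_x$,

$$\mu\,|(\hat p_{x,n}-P_x)g_\mu|\le4\eta\,\mathcal H_x(f')+\frac{\mu\,(L+Z_x(g_\mu))}{\eta n}.$$

Summing over $\mu$ proves (19), with $z_x(f)=\sum_\mu\mu Z_x(g_\mu)$.

*Step 2: decomposing the table.* For each $c\in\mathcal M$, consider the two nonincreasing sequences

$$F^c_\tau=\min\{W_\tau,c\},\qquad J^c_\tau=(W_\tau-c)_+\mathbf 1\{\tau<T\},\qquad0\le\tau\le T.$$

Let $\mathcal F$ be the indexed family of their decrements over all dyadic intervals. For one sequence and one interval length, the decrements sum to at most one at each state. So $\sum_{f\in\mathcal F}\|f\|_1\le2(L+1)^2S$. The numbers $z_x=\sum_{f\in\mathcal F}z_x(f)$ therefore satisfy $\sum_xz_x\lesssim S$.

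For probe $t$, take $c=1$ if $8w_t\ge1$. Otherwise take $c\in\mathcal M\cap[8w_t,16w_t)$. Then

$$W_t=c-\sum_{j<L}\big(F^c_{t_{j+1}}-F^c_{t_j}\big)+J_t^c.$$

Since $c\le16w_t$, every pair $(F^c_{t_{j+1}},F^c_{t_j})$ is admissible. So each difference in the sum has $\mathcal H_{x_t}\le\mathcal D_t$.

If $c=1$, the last term is zero. Otherwise $c\ge4P_{x_t}W_t$ by (4), and (8) gives $P_{x_t}J_t^c\le4\mathcal D_t$. Split $[t,T]$ into at most $L+1$ dyadic intervals. This writes $J_t^c$ as a sum of members $f$ of $\mathcal F$, each with $\mathcal H_{x_t}(f)\le P_{x_t}f\le4\mathcal D_t$. These functions depend on the future, which is allowed because (19) holds for all functions.

Thus $W_t$ is a constant plus a signed sum of at most $2L+1$ members of $\mathcal F$, each with $\mathcal H_{x_t}\le4\mathcal D_t$. By (19) and $\beta\lesssim\alpha$,

$$|(\hat p_{x_t}-P_{x_t})W_t|+\frac\beta{n^+_{x_t}}\lesssim\eta\mathcal D_t+\zeta+\frac{\alpha+z_{x_t}}{\eta\,n^+_{x_t}}.$$

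This also holds trivially when $n_{x_t}=0$. Distinct probes of a pair $x$ see distinct counts, so the values $1/n_x^+$ at these probes sum to at most $2+\log T$. Summing over $t$ proves the lemma. ∎

## References

- Araya-López, M., Thomas, V., & Buffet, O. (2012). Near-optimal BRL using optimistic local transitions. In *ICML*.
- Asmuth, J., & Littman, M. L. (2011). Learning is planning: Near Bayes-optimal reinforcement learning via Monte-Carlo tree search. In *UAI*.
- Cassel, A., Levy, O., & Mansour, Y. (2024). Batch ensemble for variance dependent regret in stochastic bandits. arXiv preprint.
- Duff, M. O. (2002). *Optimal learning: Computational procedures for Bayes-adaptive Markov decision processes*. Ph.D. thesis, University of Massachusetts Amherst.
- Dwork, C., Naor, M., Pitassi, T., & Rothblum, G. N. (2010). Differential privacy under continual observation. In *STOC*.
- Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35, 964–984.
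- Jin, C., Krishnamurthy, A., Simchowitz, M., & Yu, T. (2020). Reward-free exploration for reinforcement learning. In *ICML*.
- Kawaguchi, K. (2016). Bounded optimal exploration in MDP. In *AAAI*.
- Kearns, M., & Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 209–232.
- Kolter, J. Z., & Ng, A. Y. (2009). Near-Bayesian exploration in polynomial time. In *ICML*.
- Lattimore, T., & Hutter, M. (2012). PAC bounds for discounted MDPs. In *ALT*.
- Lee, K., Kim, G.-H., Ortega, P., Lee, D. D., & Kim, K.-E. (2018). Bayesian optimistic Kullback–Leibler exploration. *Machine Learning*, published online 19 December 2018.
- Ma, J., & Lee, W. S. (2026). EUBRL: Epistemic uncertainty directed Bayesian reinforcement learning. In *ICLR*.
- Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., & Valko, M. (2021). Fast active learning for pure exploration in reinforcement learning. In *ICML*.
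- Sidford, A., Wang, M., Wu, X., Yang, L. F., & Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In *NeurIPS*.
- Strehl, A. L., Li, L., Wiewiora, E., Langford, J., & Littman, M. L. (2006). PAC model-free reinforcement learning. In *ICML*.
- Walley, P. (1996). Inferences from multinomial data: Learning about a bag of marbles. *Journal of the Royal Statistical Society B*, 58, 3–57.
- Zhang, Z., Chen, Y., Lee, J. D., & Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. In *COLT*.
- Zhang, Z., Zhou, Y., & Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. In *NeurIPS*.
- Zhou, R., Zhang, Z., Fazel, M., & Du, S. S. (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
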